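\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{The Minimum Induced Correlation in Omnibus Joint Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Omnibus embedding of $m$ networks correlates the embedded networks, even when the networks themselves are independent.
Pantazis, Trosset, Frost, Priebe and Lyzinski asked how small this correlation can be when it is \emph{flat}, that is, equal across all pairs.
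For independent networks they proved the lower bound $\frac34-\frac{11}{2m}-\frac{24}{m^2}$ in the subclass of weighted Omnibus matrices.
We prove the sharp bound in the fully general class, and without assuming flatness: for every $m\ge3$, every generalized Omnibus matrix induces correlation at least $\frac34-\frac1{4m}$ on some pair of networks.
Equality holds exactly for the matrices built from doubly regular tournaments, so it can be attained if and only if there is a skew Hadamard matrix of order $m+1$.
We give flat constructions showing that the optimal flat correlation is $\frac34-\frac1{4m}+O(m^{-7/5})$ as $m\to\infty$ through all integers.
We also classify the flat weighted Omnibus matrices, which gives their exact optimum for infinitely many even $m$ and for all $3\le m\le 8$.
The results extend to any common inherent correlation $\rho<1$.
\end{abstract}

\section{Introduction}

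Many inference tasks on a collection of vertex-aligned networks begin by placing all of the networks in one Euclidean space.
Joint spectral embeddings \cite{levin,arroyo,importance} do this in a single step, and so avoid aligning separate embeddings afterwards.
Because they pool the data, however, the representation of each network depends on all of the others.
For the Omnibus (OMNI) embedding of Levin et al.\ \cite{levin}, the resulting bias was studied in \cite{draves}, and the resulting correlation was computed in \cite{importance}.
The latter work showed that classical OMNI gives independent networks a limiting correlation of $3/4$, and it introduced generalized Omnibus matrices, whose weights can be tuned to change this correlation.

Pantazis, Trosset, Frost, Priebe and Lyzinski \cite{source} began the study of how far such tuning can go, and theirs is the closest work to ours.
They considered correlations that are the same for all pairs of graphs, and restricted attention to the subclass of weighted Omnibus (WOMNI) matrices.
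In that subclass they proved that classical OMNI has the largest such correlation, and that no competitor improves on it by more than $O(1/m)$, where $m$ is the number of graphs.
They found the WOMNI optimum for $m=3$ and an improvement on classical OMNI for $m=4$.
Their work leaves three questions, which we take up here.
\begin{itemize}
\item[i.] What is the sharp lower bound, and does it survive when we allow all generalized Omnibus matrices, or unequal correlations?
\item[ii.] Which WOMNI matrices induce equal correlations, and which of them is best?
\item[iii.] Can classical OMNI be improved for every $m\ge3$, and by how much?
\end{itemize}
We recall the Omnibus framework before stating the answers. Proofs are collected in Appendix \ref{app}.

\subsection{Omnibus embeddings}

Let $\bA^{(1)},\ldots,\bA^{(m)}$ be the adjacency matrices of $m\ge3$ graphs on a common set of $n$ vertices.
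We write $[m]=\{1,\ldots,m\}$, $\one$ for an all-ones vector, $J$ for an all-ones matrix and $x^+=\max(x,0)$.
The matrix $H=H_m=I-J/m$ is the orthogonal projection of $\R^m$ onto $\one^\perp$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Generalized Omnibus matrix \cite{importance,source}]\label{def:omni}
A generalized Omnibus matrix $\fM\in\R^{mn\times mn}$ has blocks $\fM_{k,\ell}=\sum_{q}c^{(q)}_{k,\ell}\bA^{(q)}$, $k,\ell\in[m]$, where
\begin{enumerate}
\item each $c_{k,\ell}=(c^{(q)}_{k,\ell})_{q\in[m]}$ is a probability vector;
\item the cumulative weights $\alpha(k,q)=\sum_\ell c^{(q)}_{k,\ell}$ satisfy $\alpha(k,q)<\alpha(k,k)$ for $q\ne k$;
\item $c_{k,\ell}=c_{\ell,k}$.
\end{enumerate}
\end{definition}

We call condition 2 \emph{dominance}.
Let $\cA=[\alpha(k,q)]$, and let $a_k\in\R^m$ be its $k$-th row, so that the entries of $a_k$ sum to $m$.
Classical OMNI is the case $\fM_{k,\ell}=(\bA^{(k)}+\bA^{(\ell)})/2$.

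The Omnibus embedding is the adjacency spectral embedding of $\fM$, and it represents each vertex once for each graph.
Suppose that the graphs follow the Joint Random Dot Product Graph model of \cite{importance}: they share their latent positions, and the indicators of a given edge in the $m$ graphs have correlation matrix $\bR$.
In the central limit theorem of \cite{importance}, restated as \cite[Theorem 1]{source}, the scaled difference between the $k$-th and $\ell$-th representations of a vertex with latent position $x$ has limiting covariance $2(1-\fr_{k,\ell})\Sigma(x)$.
Here $\Sigma(x)$ does not depend on the weights, and
\begin{equation}\label{eq:corr}
\fr_{k,\ell}=1-\frac1{2m^2}(a_k-a_\ell)^T\bR\,(a_k-a_\ell)
\end{equation}
is the \emph{induced correlation}.
Our results concern the quantity (\ref{eq:corr}), and use nothing else about the model.

\section{Flat correlation analysis}

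As in \cite{source}, we assume unless stated otherwise that every off-diagonal entry of $\bR$ equals a number $\rho<1$.
Since $a_k-a_\ell\perp\one$, Eq.\ (\ref{eq:corr}) becomes
\begin{equation}\label{eq:gain}
\fr_{k,\ell}=\frac34+\frac\rho4-\frac{1-\rho}{4m^2}\,\gamma_{k,\ell},
\qquad\text{where }\gamma_{k,\ell}=2\|a_k-a_\ell\|^2-m^2 .
\end{equation}
We call $\gamma_{k,\ell}$ the \emph{gain} of the pair $k\neq\ell$. It vanishes for classical OMNI, and a larger gain means a smaller correlation.
The matrix $\fM$ is \emph{flat} if all pairs have the same gain $\gamma$.
Let $\Gamma_m$ be the supremum of $\gamma$ over flat generalized Omnibus matrices.
Minimizing the flat correlation amounts to finding $\Gamma_m$.

\subsection{Weighted OMNI matrices and tournaments}

A generalized Omnibus matrix is a WOMNI matrix if $c^{(q)}_{k,\ell}=0$ whenever $q\notin\{k,\ell\}$.
Let $\Gamma^W_m\le\Gamma_m$ be the supremum of the gain over flat WOMNI matrices.
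Every WOMNI matrix has the form $\fM(S)$, where $S$ is a skew-symmetric $m\times m$ matrix with entries in $[-1,1]$ and
\[
\fM(S)_{k,\ell}=\frac{1-S_{k\ell}}2\,\bA^{(k)}+\frac{1+S_{k\ell}}2\,\bA^{(\ell)}.
\]
Its cumulative weights are given by
\begin{equation}\label{eq:womni}
2\cA=J+mI+S-\diag(S\one).
\end{equation}
Dominance holds as long as no row of $S$ sums to $m-1$.

\begin{definition}
A skew-symmetric $m\times m$ matrix $S$ with entries in $[-1,1]$ is \emph{balanced of level $\lambda$} if $SS^T=\lambda H_m$.
\end{definition}

A balanced matrix satisfies $S\one=0$.
Taking traces shows that $\lambda\le m$, with equality exactly when all off-diagonal entries are $\pm1$.
In that case $SS^T=mI-J$, which says that $S$ is the signed adjacency matrix of a \emph{doubly regular tournament}.
Reid and Brown \cite{reid} proved that such a tournament on $m$ vertices exists if and only if there is a skew Hadamard matrix of order $m+1$.
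This requires $m\equiv3\pmod4$.
Paley's construction \cite{paley} covers every prime power $m\equiv 3\pmod 4$, and the skew Hadamard conjecture \cite{wallis} asserts that every $m\equiv 3\pmod 4$ occurs.

\subsection{Correlation bounds}

In the present notation, Lemma 1 and Theorem 3 of \cite{source} say that a flat WOMNI matrix has
\begin{equation}\label{eq:old}
0\le\gamma\le22m+96 .
\end{equation}
Our main theorem replaces $22m+96$ by $m$, and removes both the WOMNI and the flatness assumptions.

\begin{theorem}\label{thm:main}
For every $m\ge3$, every generalized Omnibus matrix $\fM$ satisfies
\[
\max_{k\ne\ell}\fr_{k,\ell}\ \ge\ \frac34+\frac\rho4-\frac{1-\rho}{4m}.
\]
Equality holds if and only if $\fM=\fM(S)$ for the signed adjacency matrix $S$ of a doubly regular tournament, and $\fM$ is then flat.
In particular $\Gamma_m\le m$, and $\Gamma_m=\Gamma_m^W=m$ whenever there is a skew Hadamard matrix of order $m+1$.
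\end{theorem}

Thus no choice of weights achieves $\fr_{k,\ell}=\rho$ for all pairs, which answers the flat correlation optimization problem of \cite[Section 2]{source} in the generality in which it was posed.

The proof is in Appendix \ref{app:main}.
In the flat case the rows of $\cA$ form a regular simplex, and hence so do its centered columns.
Each column is the degree sequence of a weighted graph on $[m]$, and we compare these graphs with stars.
To remove flatness we use a weighted form of Rankin's simplex bound \cite{rankin}, with smaller weights on the longer rows of $\cA$.

The theorem also limits the targets that can be reached in the correlation--to--OMNI problem of \cite[Section 3]{source}, where $\bR$ is arbitrary.
By Eq.\ (\ref{eq:gain}), it says that some pair has $\|a_k-a_\ell\|^2\le m(m+1)/2$.
Eq.\ (\ref{eq:corr}) then gives, for every $\bR$ and all weights,
\[
\max_{k\ne\ell}\fr_{k,\ell}\ge1-\frac{m+1}{4m}\,\lambda_{\max}(H\bR H).
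\]

\subsection{Classification of flat WOMNI matrices}

The $m=4$ example of \cite{source} shows that flatness does not force the weights $\alpha(k,k)$ to be equal.
The next theorem shows that they can be unequal in only one way, and only for even $m$.

\begin{theorem}\label{thm:class}
A WOMNI matrix $\fM(S)$ is flat if and only if one of the following holds.
\begin{itemize}
\item[(a)] $S$ is balanced, of level $\lambda$ say. The gain is then $\lambda$. For even $m$ this occurs only when $S=0$.
\item[(b)] $m$ is even and, after relabeling the graphs,
\[
S=\begin{pmatrix}S_0&y\one\\-y\one^T&0\end{pmatrix},
\]
where $S_0$ is balanced of order $m-1$ and level $\lambda>0$, and $y$ is the positive root of
\begin{equation}\label{eq:y}
(m-3)y^2+2my=\frac{\lambda}{m-1}.
\end{equation}
The gain is then $(m-2)\bigl(\frac\lambda{m-1}+y^2\bigr)$.
\end{itemize}
\end{theorem}

See Appendix \ref{app:class} for the proof.
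Both gains are nonnegative, so we recover the maximality of classical OMNI in the WOMNI class \cite[Theorem 3]{source}.
That maximality is special to WOMNI.
Replacing every $c_{k,\ell}$ by $\theta c_{k,\ell}+(1-\theta)\one/m$, with $0<\theta\le1$, preserves Definition \ref{def:omni} and multiplies each $a_k-a_\ell$ by $\theta$.
So in the general class every flat correlation strictly between the infimum and $1$ occurs.

In case (b) we have $\lambda\le m-1$ and hence $y\le1/(2m)$, so every nonzero balanced $S_0$ gives an admissible $S$.
The gain is strictly increasing in $\lambda$, and the balanced matrices of a given order form a compact set.
This reduces even $m$ to odd $m$.

\begin{corollary}\label{cor:even}
For odd $m$, $\Gamma^W_m$ is the largest level of a balanced matrix of order $m$.
For even $m$, $\Gamma^W_m$ is the gain in Theorem \ref{thm:class}(b) with $\lambda=\Gamma^W_{m-1}$, and so
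\[
\Gamma^W_{m-1}-1\ \le\ \Gamma^W_m\ \le\ (m-2)\Bigl(1+\bigl(m+\sqrt{m^2+m-3}\,\bigr)^{-2}\Bigr).
\]
The upper bound is attained if and only if there is a skew Hadamard matrix of order $m$.
\end{corollary}

\subsection{Matrices with optimal or nearly optimal flat correlation}

The construction of flat matrices that improve on classical OMNI for all $m\ge3$ was left open in \cite[Section 2.3]{source}.
For odd $m$, the skew-symmetric circulant matrix
\[
S_{k\ell}=\frac2m\sum_{j=1}^{(m-1)/2}\sin\frac{2\pi j(k-\ell)}m
\]
annihilates $\one$ and has eigenvalues $\pm i$ on $\one^\perp$, so it is balanced of level $1$.
Theorem \ref{thm:class} therefore gives an explicit flat matrix with positive gain for every $m\ge3$.
For large $m$, almost all of the gain allowed by Theorem \ref{thm:main} can be realized, whatever the residue of $m$ modulo $4$.

\begin{theorem}\label{thm:asym}
In (a) and (b), let $N\ge3$ be the order of a doubly regular tournament.
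\begin{itemize}
\item[(a)] If $m=N+t$ with $0\le t\le N/2$, then $\Gamma_m\ge m-2t$.
\item[(b)] If $m=N-t$ is odd, $t>0$ and $\varepsilon:=32\sqrt{t\log N/N}\le1$, then $\Gamma^W_m\ge m/(1+13\varepsilon)^2$.
\item[(c)] As $m\to\infty$, we have $\Gamma_m=m-O(m^{3/5})$ and $\Gamma^W_m=m-O(m^{4/5})$.
\end{itemize}
Consequently, the infimum of the flat correlation over generalized Omnibus matrices is
\[
\frac34+\frac\rho4-(1-\rho)\Bigl(\frac1{4m}-O(m^{-7/5})\Bigr),
\]
and the same holds over WOMNI matrices with error $O(m^{-6/5})$.
\end{theorem}

The proof is in Appendix \ref{app:asym}.
Part (b) uses a randomized, skew-symmetric version of the submatrix orthogonalization with which Alexeev, Jasper and Mixon \cite{ajm} constructed orthogonal matrices with uniformly small entries.
If the skew Hadamard conjecture holds, part (a) gives $m-6\le\Gamma_m\le m$ for all $m$, and the error in the general class becomes $O(m^{-2})$.

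Theorem 2 of \cite{source} describes the distance of a flat WOMNI correlation from $\frac34+\frac\rho4$ as being of order $1/m$. The bounds proved there give the upper estimate.
Theorems \ref{thm:main} and \ref{thm:asym} show that this order is attained at the optimum, and identify the constant as $(1-\rho)/4$.

For small $m$ we obtain exact values.
\begin{itemize}
\item (The $m=3$ and $m=7$ cases.) The Paley tournaments give flat correlations $\frac23+\frac\rho3$ and $\frac57+\frac{2\rho}7$, and these are optimal among all generalized Omnibus matrices. For $m=3$ the matrices are those found in \cite{source}.
\item (The $m=4$ case.) Corollary \ref{cor:even} gives $y=\sqrt{17}-4$ and $\Gamma^W_4=68-16\sqrt{17}$. This is the gain of the matrix $\fM^W_{4+}$ of \cite{source}, which is therefore optimal in the WOMNI class, as the numerical experiments there suggested.
\item (The $m=5$ and $m=6$ cases.) We show in Appendix \ref{app:five} that $\Gamma^W_5=25-10\sqrt5$. It is attained by the circulant $S$ with first row $(0,\,1,\,2-\sqrt5,\,\sqrt5-2,\,-1)$. Corollary \ref{cor:even} then determines $\Gamma^W_6$.
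\end{itemize}
For $\rho=0$ the resulting correlations are as follows, to four decimals. The lower bound that comes from (\ref{eq:old}) is negative for all of these $m$.
\begin{center}
\begin{tabular}{l|cccccc}
$m$&3&4&5&6&7&8\\\hline
Bound of Theorem \ref{thm:main}&0.6667&0.6875&0.7000&0.7083&0.7143&0.7188\\
Flat WOMNI minimum&0.6667&0.7183&0.7236&0.7353&0.7143&0.7265
\end{tabular}
\end{center}
For the $m=30$ connectomes studied in \cite{source}, the lower bound used as a target was $0.54$.
Theorem \ref{thm:main}, together with Theorem \ref{thm:asym}(a) for $N=27$, places the optimal flat correlation between $0.7416$ and $0.7434$.

\section{Conclusion and future work}

Tuning the Omnibus weights can lower the largest induced correlation below that of classical OMNI by at most $(1-\rho)/(4m)$.
Doubly regular tournaments achieve this reduction exactly, and flat matrices achieve it asymptotically for all $m$.
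A substantially smaller correlation on all pairs therefore requires leaving the framework of Definition \ref{def:omni}.

We have not determined $\Gamma_m$ exactly when no doubly regular tournament of order $m$ exists, and we do not know whether $\Gamma_m>\Gamma^W_m$ for some $m$.
In the WOMNI class, apart from the skew Hadamard conjecture, what remains is to find the largest level of a balanced matrix of order $m\equiv1\pmod4$. The first open case is $m=9$.
The effect of tournament weights on subsequent inference for finite $n$ also remains to be studied.

\appendix
\section{Proofs}\label{app}

We first record a matrix form of flatness. We then prove Theorems \ref{thm:main}, \ref{thm:class} and \ref{thm:asym}, and finally treat the case $m=5$.

\begin{lemma}\label{lem:orth}
Let $B=2H\cA$. Then $\fM$ is flat with gain $\gamma$ if and only if $BB^T=(m^2+\gamma)H$, and this holds if and only if $B^TB=(m^2+\gamma)H$.
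\end{lemma}

\begin{proof}
Flatness with gain $\gamma$ says that the rows of $B$ have pairwise squared distances $2(m^2+\gamma)$.
These rows sum to zero, so by double centering this is equivalent to their Gram matrix being $(m^2+\gamma)H$.
We have $\one^TB=0$ and $B\one=2mH\one=0$.
Hence both matrix identities say that the restriction of $B$ to $\one^\perp$ is $\sqrt{m^2+\gamma}$ times an orthogonal map of $\one^\perp$.
\end{proof}

If $S$ is balanced of level $\lambda$, then Eq.\ (\ref{eq:womni}) gives $B=mH+S$ and $BB^T=(m^2+\lambda)H$.
So $\fM(S)$ is flat with gain $\lambda$. In particular, doubly regular tournaments give gain $m$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By Eq.\ (\ref{eq:gain}) and the last remark, it suffices to assume that
\begin{equation}\label{eq:hyp}
\|a_k-a_\ell\|^2\ge\frac{m(m+1)}2\qquad\text{for all }k\ne\ell,
\end{equation}
that is, that all gains are at least $m$, and to deduce that $\fM$ comes from a doubly regular tournament.
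Lemma \ref{lem:flat} does this for flat $\fM$, and Lemma \ref{lem:nonflat} shows that (\ref{eq:hyp}) forces flatness.

In both proofs $e$ and $f$ range over the $m(m+1)/2$ subsets of $[m]$ of size one or two.
For $e=\{k,\ell\}$ we write $c^{(q)}_e=c^{(q)}_{k,\ell}$, so that $\alpha(k,q)=\sum_{e\ni k}c^{(q)}_e$.

\subsubsection{The flat case}

\begin{lemma}\label{lem:flat}
If $\fM$ is flat with gain $\gamma\ge m$, then $\gamma=m$ and $\fM=\fM(S)$ for a doubly regular tournament $S$.
\end{lemma}

\begin{proof}
For $q\in[m]$ put
\[
\mu_q=\sum_ec^{(q)}_e,\qquad D_q=\sum_k\alpha(k,q),\qquad
\sigma_q=\sum_{|e|=2}c^{(q)}_e\bigl(1-c^{(q)}_e\bigr)+\sum_{(e,f):\,e\cap f=\emptyset}c^{(q)}_ec^{(q)}_f\ge0 .
\]
Then $\sum_q\mu_q=m(m+1)/2$, $\sum_qD_q=m^2$ and $\sum_{|e|=2}c_e^{(q)}=D_q-\mu_q$.
Since $|e\cap f|=2$ only when $e=f$ is a pair,
\[
\sum_k\alpha(k,q)^2=\sum_{e,f}|e\cap f|\,c^{(q)}_ec^{(q)}_f=\mu_q^2+D_q-\mu_q-\sigma_q .
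\]
The $q$-th diagonal entry of the identity $B^TB=(m^2+\gamma)H$ reads
\[
4\Bigl(\sum_k\alpha(k,q)^2-\frac{D_q^2}m\Bigr)=(m^2+\gamma)\frac{m-1}m .
\]
With $s_q=(2D_q-m)/m$, these two equations give
\begin{equation}\label{eq:column}
(2\mu_q-1)^2=(m-1)\Bigl(m-1+\frac\gamma m\Bigr)+ms_q^2+4\sigma_q\ \ge\ m(m-1+s_q^2).
\end{equation}
The right side exceeds $1$ and $\mu_q\ge0$, so $2\mu_q-1>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
2\mu_q-1\ \ge\ \sqrt{m(m-1+s_q^2)}\ \ge\ m-1+s_q,
\end{equation}
and the second inequality is strict unless $s_q=1$.
Summed over $q$, both ends of (\ref{eq:cs}) equal $m^2$.
So equality holds throughout (\ref{eq:column}) and (\ref{eq:cs}), and for every $q$
\[
\gamma=m,\qquad\sigma_q=0,\qquad D_q=m,\qquad\mu_q=\frac{m+1}2 .
\]

The weights $c^{(q)}_e$ on singletons $e$ thus sum to $2\mu_q-D_q=1$.
Since $\sigma_q=0$, any two sets of positive weight intersect, and all weights on pairs are $0$ or $1$.
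Hence $c_e^{(q)}=1$ for one singleton $\{\pi(q)\}$ and for $(m-1)/2$ pairs containing $\pi(q)$, and $c^{(q)}_e=0$ otherwise.
The map $\pi$ is a bijection because each $c_{k,k}$ is a probability vector.
Now $\alpha(\pi(q),q)=(m+1)/2>1$, while $\alpha(k,q)\le1$ for $k\ne\pi(q)$, so dominance forces $\pi(q)=q$.
Therefore $\fM=\fM(S)$, where $S$ has off-diagonal entries $\pm1$ and $S\one=0$.
Then $B=mH+S$, and Lemma \ref{lem:orth} gives $SS^T=mH$.
\end{proof}

\subsubsection{Removing the flatness assumption}

\begin{lemma}\label{lem:nonflat}
If (\ref{eq:hyp}) holds, then it holds with equality for every pair.
\end{lemma}

\begin{proof}
First let $m=3$. For $\{j,k,\ell\}=[3]$, the vector $v_j=a_j-c_{1,2}-c_{1,3}-c_{2,3}=c_{j,j}-c_{k,\ell}$ is a difference of probability vectors, so $\|v_j\|^2\le2$.
Hence $\sum_{j<k}\|a_j-a_k\|^2\le3\sum_j\|v_j\|^2\le18$. Each of the three terms is at least $6$, so each equals $6$.
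From now on let $m\ge4$.

\medskip\noindent\emph{Step 1: a constraint on the total size of the rows.}
Let $z_k=a_k-\one$. Its entries $z_{kq}$ are at least $-1$ and sum to zero. By dominance $z_{kk}$ is the largest of them and is positive. Put
\[
g_k=\sum_{q\ne k}z_{kq}^+,\qquad b_k=\max_{q\ne k}z_{kq}^+,\qquad F_e=\sum_{q\notin e}c_e^{(q)} .
\]
The negative entries of $z_k$ have absolute values summing to $z_{kk}+g_k$, so $z_{kk}+g_k\le m-1$.
For $q\ne k$ we have
\[
z_{kq}^+\le\alpha(k,q)-c^{(q)}_{k,q}=\sum_{e\ni k,\ e\not\ni q}c^{(q)}_e,
\]
and hence $\sum_kg_k\le2\sum_eF_e$.
Also $\sum_kz_{kk}=\sum_e(1-F_e)-m=\binom m2-\sum_eF_e$.
Thus $\sum_k(z_{kk}+g_k/2)\le\binom m2$.
We may therefore choose numbers $x_k\ge z_{kk}$ such that
\[
h_k:=x_k+\frac{g_k}2\in[0,m-1]\qquad\text{and}\qquad\sum_kh_k=\binom m2 .
\]

Let $\psi(\nu)=\{\nu\}(1-\{\nu\})$, where $\{\nu\}$ is the fractional part of $\nu$.
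Numbers in $[0,1]$ with sum $\nu$ have sum of squares at most $\lfloor\nu\rfloor+\{\nu\}^2=\nu-\psi(\nu)$, which is nondecreasing in $\nu$.
Apply this to the negative entries of $z_k$. With $\nu_k=x_k+g_k$, we obtain
\begin{equation}\label{eq:row}
\|z_k\|^2\le x_k^2+b_kg_k+\nu_k-\psi(\nu_k)=h_k(h_k+1)+E_k,
\end{equation}
where
\[
E_k=g_k\Bigl(b_k-x_k+\frac{2-g_k}4\Bigr)-\psi(\nu_k).
\]
Since $b_k\le x_k$,
\begin{equation}\label{eq:E}
E_k\le\frac{g_k(2-g_k)}4-\psi(\nu_k)\le\frac14 ,
\end{equation}
and
\begin{equation}\label{eq:bad}
E_k>0\quad\Longrightarrow\quad0<g_k<2\ \text{ and }\ x_k<b_k+\frac{2-g_k}4 .
\end{equation}

\medskip\noindent\emph{Step 2: a weighted simplex bound.}
Put $u_k=h_k-\frac{m-1}2$, so that $\sum_ku_k=0$, and define the probability vector
\[
w_k=\frac{m-1-h_k}{\binom m2}=\frac1m-\frac{u_k}{\binom m2}.
\]
By (\ref{eq:hyp}),
\begin{equation}\label{eq:rankin}
\frac{m(m+1)}4\Bigl(1-\sum_kw_k^2\Bigr)\le\frac12\sum_{k,\ell}w_kw_\ell\|z_k-z_\ell\|^2\le\sum_kw_k\|z_k\|^2 .
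\end{equation}
Using $(m-1-h_k)h_k=(m-1)^2/4-u_k^2$, we compute
\begin{align*}
\frac{m(m+1)}4\Bigl(1-\sum_kw_k^2\Bigr)&=\frac{m^2-1}4-\binom m2^{-1}\frac{m+1}{2(m-1)}\sum_ku_k^2,\\
\sum_kw_kh_k(h_k+1)&=\frac{m^2-1}4-\binom m2^{-1}\sum_ku_k^2(h_k+1).
\end{align*}
So (\ref{eq:row}) and (\ref{eq:rankin}) give
\begin{equation}\label{eq:key}
\sum_ku_k^2(h_k+\kappa)\le\sum_k(m-1-h_k)E_k,\qquad\text{where }\kappa=\frac{m-3}{2(m-1)}>0 .
\end{equation}
Steps 3 and 4 show that $E_k\le0$ for all $k$.
Given this, (\ref{eq:key}) forces $u_k=0$ and $w_k=1/m$ for all $k$.
The left end of (\ref{eq:rankin}) then equals $(m^2-1)/4$, and the right end is at most $(m^2-1)/4$.
Hence every pair has equality in (\ref{eq:hyp}), as required.

\medskip\noindent\emph{Step 3: $E_k\le0$ when $m\ge7$.}
Suppose that $E_k>0$. Drop the subscript $k$ and put $p=2-g>0$.
By (\ref{eq:bad}) and $b\le g$ we have $x<g+p/4$, so
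\[
h<3-\tfrac54p,\qquad\nu<4-\tfrac74p .
\]
By (\ref{eq:E}), $E\le p/2-\psi(\nu)$, and in particular $E<\frac25(3-h)$.
If $h\ge5/2$, then $p<2/5$ and $\nu=h+g/2>3.3$. This gives $\psi(\nu)>0.3\cdot\frac74p>p/2$ and $E<0$, a contradiction. So $h<5/2$.

Put $v=\frac{m-1}2-h\ge3-h$, so that $m-1-h=2v+h$. We claim that
\begin{equation}\label{eq:strict}
v^2\bigl(h+\tfrac13\bigr)>(2v+h)E .
\end{equation}
If $h\le1$, then $v\ge2$ and $4v^2(h+\frac13)\ge16h+\frac83v>2v+h$, which suffices because $E\le\frac14$.
If $1\le h<5/2$, then $E<\frac25v$, and it suffices that $v(h-\frac7{15})>\frac25h$.
This holds because the concave function $(3-h)(h-\frac7{15})-\frac25h$ equals $\frac23$ at $h=1$ and $\frac1{60}$ at $h=\frac52$.

Since $\kappa\ge\frac13$, (\ref{eq:strict}) shows that an index with $E_k>0$ contributes strictly more to the left side of (\ref{eq:key}) than to the right.
An index with $E_k\le0$ contributes at least as much to the left as to the right.
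Hence no index has $E_k>0$.

\medskip\noindent\emph{Step 4: $E_k\le0$ when $m\in\{4,5,6\}$.}
By (\ref{eq:E}), the right side of (\ref{eq:key}) is at most $\frac14\binom m2$, which is $\frac32,\frac52,\frac{15}4$ for $m=4,5,6$.
An index $q$ with $u_q\ge1$ would contribute at least $\frac{m+1}2+\kappa=\frac83,\frac{13}4,\frac{19}5$, respectively, to the left side.
So $u_q<1$, and $\alpha(q,q)\le h_q+1<\frac{m+3}2$, for every $q$.

Suppose that $E_k>0$, and drop the subscript $k$ from $b,g,x,\nu$.
Since $g>0$, there is $q\ne k$ with $\alpha(k,q)=b+1$, and dominance gives $2(b+1)\le m$.
We will show that rows $k$ and $q$ are too close to satisfy (\ref{eq:hyp}).
Write $\alpha=\alpha(q,q)$. As $\cA$ is nonnegative and $\|a_k\|^2=\|z_k\|^2+m$,
\[
\frac{m(m+1)}2\le\|a_k-a_q\|^2\le\|z_k\|^2+m+\Phi,\qquad\text{where }\Phi=\|a_q\|^2-2(b+1)\alpha .
\]
If $\alpha\le m/2$, dominance gives $\|a_q\|^2\le m\alpha$, and so $\Phi\le\frac m2(m-2-2b)$.
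If $\frac m2\le\alpha\le\frac{m+3}2$, then $\Phi\le\alpha^2+(m-\alpha)^2-2(b+1)\alpha$.
This function of $\alpha$ is convex, and its values at the two endpoints are $\frac m2(m-2-2b)$ and $\frac m2(m-2-2b)+3(\frac12-b)$.
In both cases we conclude that
\begin{equation}\label{eq:lower}
\|z_k\|^2\ge m\bigl(b+\tfrac12\bigr)-3\bigl(\tfrac12-b\bigr)^+ .
\end{equation}
On the other hand, substituting the bound (\ref{eq:bad}) on $x$ into $\|z_k\|^2\le x^2+bg+x+g$ gives
\begin{equation}\label{eq:upper}
\|z_k\|^2<\eta(\eta+1),\qquad\text{where }\eta=b+\tfrac12+\tfrac g4 .
\end{equation}
We have $g<2$. Also $g\le(m-2)b\le4b$, because $z_k$ has a negative entry. Thus $\eta\le\min(b+1,\,2b+\frac12)$.
\begin{itemize}
\item Let $b\ge\frac12$. Then $\eta(\eta+1)\le(b+1)(b+2)\le m(b+\frac12)$, by $m\ge4$ if $b\le1$ and by $m\ge2(b+1)$ if $b\ge1$. So (\ref{eq:lower}) and (\ref{eq:upper}) conflict.
\item Let $b<\frac12$. Then (\ref{eq:lower}) and (\ref{eq:upper}) give
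\[
\tfrac{m-3}2+(m+3)b<4b^2+4b+\tfrac34 .
\]
This is false for $m\ge5$, and it is false for $m=4$ when $\frac1{10}\le b<\frac12$.
If $m=4$ and $b<\frac1{10}$, then $g\le2b<\frac15$ and $g\le\nu<b+\frac12+\frac34g<\frac34<1-g$.
Hence $\psi(\nu)\ge g(1-g)>g/2$, and (\ref{eq:E}) gives $E_k<0$.
\end{itemize}
Every case is contradictory, so $E_k\le0$. This completes the proof of the lemma, and of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}

Put $s=S\one$ and $p=m\one-s$. The entries of $s$ sum to zero, and those of $p$ are positive.
By Eq.\ (\ref{eq:womni}), $B=BH=P+T$, where
\begin{equation}\label{eq:PT}
P=H\diag(p)H,\qquad T=HSH=S-\frac1m\bigl(s\one^T-\one s^T\bigr).
\end{equation}
On $\one^\perp$, the operator $P$ is symmetric and positive definite, and $T$ is skew-symmetric.

We first describe the spectrum of $P$ on $\one^\perp$.
Let the distinct entries of $p$ be $p_{(1)}<\dots<p_{(j)}$, with multiplicities $m_1,\ldots,m_j$.
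The vectors in $\one^\perp$ supported where $p$ equals $p_{(i)}$ form a space of dimension $m_i-1$, on which $P$ acts as $p_{(i)}$.
Each interval $(p_{(i)},p_{(i+1)})$ contains a root $\theta$ of
\begin{equation}\label{eq:secular}
\sum_k\frac1{p_k-\theta}=0,
\end{equation}
and $\bigl(1/(p_k-\theta)\bigr)_k$ is then an eigenvector with eigenvalue $\theta$.
This accounts for all $(m-j)+(j-1)=m-1$ dimensions. In particular, these $j-1$ roots are simple eigenvalues.

Now let $\fM(S)$ be flat with gain $\gamma$, and put $\tau=\sqrt{m^2+\gamma}$.
By Lemma \ref{lem:orth}, $(P+T)(P-T)=(P-T)(P+T)=\tau^2H$, so
\[
PT=TP\qquad\text{and}\qquad P^2+TT^T=\tau^2H .
\]
The eigenspace of $P$ for an eigenvalue $\theta$ is therefore $T$-invariant, and $TT^T$ acts on it as $\tau^2-\theta^2$. Hence $\theta\le\tau$.
If $\theta<\tau$, then $T$ is an invertible skew-symmetric operator on this eigenspace, which must have even dimension.
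So every simple eigenvalue of $P$ equals $\tau$, and $j\le2$.

If $j=1$, then $s=0$, $P=mH$ and $T=S$. Hence $SS^T=\gamma H$.
If $m$ is even, the eigenvalue $m$ has odd multiplicity $m-1$, so $\tau=m$ and $S=0$. This is case (a).

If $j=2$, then $p_{(1)}<\tau<p_{(2)}$.
So $p_{(2)}$ is not an eigenvalue, which means that $m_2=1$.
The eigenvalue $p_{(1)}<\tau$ has multiplicity $m-2$, so $m$ is even.
After relabeling, $s=y(1,\ldots,1,1-m)^T$ with $y>0$.
Solving (\ref{eq:secular}) gives $\tau=m+(m-2)y$, with eigenvector $He_m$, where $e_m$ is the last coordinate vector.
On this vector $TT^T$ vanishes, so $Te_m=THe_m=0$.
By (\ref{eq:PT}), $S$ has the block form in (b), with $T=S_0\oplus0$ and $S_0\one=0$.
On $V_0=\{x\in\one^\perp:x_m=0\}$, the operator $P$ acts as $m-y$. Hence $S_0S_0^T=\lambda H_{m-1}$, where
\[
\lambda=\tau^2-(m-y)^2=(m-1)\bigl((m-3)y^2+2my\bigr).
\]
This is Eq.\ (\ref{eq:y}), and $\gamma=\tau^2-m^2=(m-2)\bigl(\frac\lambda{m-1}+y^2\bigr)$.

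Conversely, matrices of type (a) are flat by the remark after Lemma \ref{lem:orth}.
For a matrix of type (b), put $\tau=m+(m-2)y$. Then $B$ acts as $\tau$ on $He_m$ and as $(m-y)I+S_0$ on $V_0$.
Eq.\ (\ref{eq:y}) says that $(m-y)^2+\lambda=\tau^2$, so $BB^T=\tau^2H$ and $\fM(S)$ is flat. \qed

\subsection{Proof of Theorem \ref{thm:asym}}\label{app:asym}

Let $S_0$ be the signed adjacency matrix of a doubly regular tournament of order $N$, so that $S_0S_0^T=NH_N$.

\subsubsection{Part (a): adding graphs}

We may assume that $t\ge1$. Let $y$ be the positive root of
\[
(N-2t)y^2+2my=1 ,
\]
so that $y\le1/(2m)$. With $\tau=m+(N-t)y$, this equation says that $\tau^2=(m-ty)^2+N$.
Start from $\fM(S)$, where
\[
S=\begin{pmatrix}S_0&yJ\\-yJ&0\end{pmatrix}
\]
has diagonal blocks of orders $N$ and $t$. For each $k>N$, replace the block $\fM_{k,k}=\bA^{(k)}$ by the convex combination
\[
\Bigl(1-\frac{ty}2\Bigr)\bA^{(k)}+\frac y2\sum_{q>N}\bA^{(q)} .
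\]
This adds $yJ-tyI$ to the lower right block of $2\cA$ in (\ref{eq:womni}).
Let $v\in\R^m$ have its first $N$ entries equal to $1-y$ and its last $t$ entries equal to $1+y$. The new cumulative weights satisfy
\[
2\cA=\one v^T+\begin{pmatrix}(m-ty)I+S_0+yJ&0\\0&\tau I\end{pmatrix}.
\]
The diagonal entries of $2\cA$ exceed $m$ and the others are at most $2$, so dominance holds.

The block $(m-ty)I+S_0+yJ$ maps $\one$ to $\tau\one$. It preserves $\one^\perp$, where it multiplies squared lengths by $(m-ty)^2+N=\tau^2$.
So $2\cA-\one v^T$ is $\tau$ times an orthogonal matrix, and $2\|a_k-a_\ell\|^2=\tau^2$ for all $k\ne\ell$.
The construction is therefore flat, with gain
\[
\tau^2-m^2\ge N-2mty\ge N-t=m-2t .
\]

\subsubsection{Part (b): removing graphs}

Here $t$ is even, and $\varepsilon\le1$ implies $N\ge16$. The matrix
\[
Q_0=\frac1{\sqrt N}\begin{pmatrix}0&\one^T\\-\one&S_0\end{pmatrix}
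\]
is skew-symmetric and orthogonal of order $N+1$.
We reduce its order to $m+1$, two coordinates at a time, while changing each entry only slightly.

\medskip\noindent\emph{One reduction.}
Write a skew-symmetric orthogonal matrix as
\[
Q=\begin{pmatrix}D&C\\-C^T&aK\end{pmatrix},\qquad K=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\]
and suppose that $|a|<1$. For $\xi\in\{-1,1\}$, put
\[
Q'=D-\frac1{a+\xi}\,CKC^T .
\]
This matrix is skew-symmetric. It is also orthogonal, by the argument of \cite[Lemma 3]{ajm}.
Indeed, given $v$, let $x=-(a+\xi)^{-1}KC^Tv$.
Then $Q$ maps $(v,x)$ to $(Q'v,-\xi Kx)$, and comparing lengths gives $\|Q'v\|=\|v\|$.

Choose $\xi$ at random, with $\mathbb P(\xi=\pm1)=(1\pm a)/2$.
Then $\mathbb E\,(a+\xi)^{-1}=0$, so $\mathbb E\,Q'=D$.
If all entries of $Q$ are at most $2/\sqrt N\le1/2$ in absolute value, then all entries of $Q'-D$ are at most $16/N$ in absolute value.

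\medskip\noindent\emph{Iteration.}
Apply this reduction $t/2$ times, starting from $Q_0$, but halt as soon as some remaining entry differs from its initial value by more than $\varepsilon/\sqrt N$.
Regard an entry as constant once it has been deleted or the process has halted.
Each entry is then a martingale with $t/2$ increments, each bounded by $16/N$.
By the Azuma--Hoeffding inequality, it ends more than $\varepsilon/\sqrt N$ from its initial value with probability at most
\[
2\exp\Bigl(-\frac{\varepsilon^2N}{256\,t}\Bigr)=2N^{-4}.
\]
Since $2(N+1)^2N^{-4}<1$, with positive probability this happens to no entry, and the process does not halt.
We obtain a skew-symmetric orthogonal matrix
\[
\begin{pmatrix}0&u^T\\-u&T\end{pmatrix}
\quad\text{of order }m+1,\text{ with}\quad
\Bigl|u_k-\frac1{\sqrt N}\Bigr|\le\frac\varepsilon{\sqrt N},\qquad|T_{k\ell}|\le\frac{1+\varepsilon}{\sqrt N}.
\]
Orthogonality gives $\|u\|=1$, $Tu=0$ and $TT^T=I-uu^T$.

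\medskip\noindent\emph{Correcting the kernel.}
Let $u_0=\one/\sqrt m$.
We have $\|u-\sqrt{m/N}\,u_0\|\le\varepsilon$. Hence $1-\sqrt{m/N}\le\varepsilon$, and $\|u-u_0\|\le2\varepsilon$.
Put $v=u+u_0$. Since $u$ is nonnegative, $\|v\|^2\ge2$. Also $|v_k|\le3/\sqrt m$ and $\|Tv\|=\|T(u_0-u)\|\le2\varepsilon$.

The reflection $U=I-2vv^T/\|v\|^2$ maps $u$ to $-u_0$.
So $T'=UTU$ is skew-symmetric, and $T'T'^T=I-u_0u_0^T=H$. As $v^TTv=0$,
\[
T'=T-\frac2{\|v\|^2}\bigl((Tv)v^T-v(Tv)^T\bigr),
\qquad\text{whence}\qquad|T'_{k\ell}|\le\frac{1+\varepsilon}{\sqrt m}+\frac{12\varepsilon}{\sqrt m}.
\]
Thus $\sqrt m\,T'/(1+13\varepsilon)$ is balanced of level $m/(1+13\varepsilon)^2$, which proves (b).

\subsubsection{Part (c)}

We use the following known fact about primes in short intervals: for all sufficiently large $x$, the interval $(x-x^{0.59},x]$ contains a prime congruent to $3$ modulo $4$.
See \cite[Theorem 3]{bhp}, which allows any fixed exponent above $0.55$.
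By Paley's construction, every large $m$ therefore has orders of doubly regular tournaments at distance $O(m^{0.59})$ on both sides of it.

An order below $m$ gives $\Gamma_m\ge m-O(m^{3/5})$ by (a).
For odd $m$, an order above $m$ gives $\varepsilon=O(m^{-0.205}\sqrt{\log m})=O(m^{-1/5})$, so $\Gamma^W_m\ge m-O(m^{4/5})$ by (b).
Corollary \ref{cor:even} extends this to even $m$.
The upper bounds $\Gamma^W_m\le\Gamma_m\le m$ come from Theorem \ref{thm:main}, and the statements about correlation follow from Eq.\ (\ref{eq:gain}). \qed

\subsection{The $m=5$ case}\label{app:five}

By Corollary \ref{cor:even}, we must maximize $\lambda=\frac14\sum_{k,\ell}S_{k\ell}^2$ over balanced matrices $S$ of order $5$.
Identify the four-dimensional space $\one^\perp$ with the quaternions.
The skew-symmetric operators on it whose square is a scalar form the union of two three-dimensional spaces $\Lambda^+$ and $\Lambda^-$, the left and the right multiplications by imaginary quaternions.
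Conjugation by an orientation-preserving isometry preserves each space, and conjugation by an orientation-reversing isometry exchanges them.
After an odd relabeling of the graphs if necessary, we may therefore assume that $S\in\Lambda^+$.

The alternating group $A_5$ acts isometrically on $\Lambda^+$ by relabeling.
It fixes no nonzero $S$, because any two indices are exchanged by some even permutation.
Since $A_5$ is simple, it acts faithfully and by rotations, and hence as the rotation group of a regular icosahedron.

For $k\ne\ell$, write $S_{k\ell}=\langle S,v_{k\ell}\rangle$ with $v_{k\ell}\in\Lambda^+$.
The vectors $v_{k\ell}$ form a single orbit and span $\Lambda^+$, so they are nonzero.
Each is fixed by a $3$-cycle, so they are the twenty face normals of the icosahedron.
The feasible set
\[
\{S\in\Lambda^+:\langle S,v_{k\ell}\rangle\le1\text{ for all }k\ne\ell\}
\]
is thus itself a regular icosahedron.
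The norm is largest at its vertices, and each vertex is fixed by a $5$-cycle.

After relabeling, an optimal $S$ is therefore circulant, with first row $(0,a,b,-b,-a)$.
The off-diagonal entries of $SS^T$ are $2ab-b^2$ and $-2ab-a^2$, and they agree exactly when $b=(2\pm\sqrt5)a$.
In that case $S$ is balanced of level $\frac52(a^2+b^2)$.
Subject to $|a|,|b|\le1$, the level is largest when $\{|a|,|b|\}=\{1,\sqrt5-2\}$, which gives $\Gamma^W_5=25-10\sqrt5$. \qed

\end{document}
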